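# GENERALISED BOOTSTRAP IN MISSPECIFIED LINEAR REGRESSION WITH PROPORTIONALLY MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the generalised bootstrap with weights of small variance, after an explicit change of location and scale, consistently estimates the distribution of a least squares contrast when $\limsup p/n<1$. The data are i.i.d., and no model is assumed for the regression function or the heteroscedasticity. We need moment conditions of fixed order, a nondegenerate variance, and a concentration condition on quadratic forms of the regressors. The last condition holds for regressors with independent components, and for all designs if $p^4/n^3\to0$. For well conditioned designs without it, the centred distribution is still estimated consistently, while in general no method can estimate the uncentred one.

*Key words and phrases:* Bootstrap, jackknife, misspecified regression, dimension asymptotics.

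## 1. Introduction

We observe $n$ independent copies of a pair $(x,y)\in\mathbb R^p\times\mathbb R$ and write

$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\beta$ minimises $E(y-x^Tb)^2$ over $b$. Both $p$ and the law of the pair may change with $n$, and $E(e\mid x)$ need not vanish. For the least squares estimator $\hat\beta$ and a vector $c$, we wish to estimate the law of $T=n^{1/2}c^T(\hat\beta-\beta)$.

Mammen (1993) proved that the paired bootstrap does this when $p^4/n^3\to0$. Theorem 3.1 of Chatterjee and Bose (2002) states that exchangeable weights of small variance do it when $p^{1+\delta}/n\to0$, given $4\lceil2/\delta\rceil$ moments of the regressors. That statement needs a correction. As their Remark 4 observes, $T$ can have a bias of order $p/n^{1/2}$, and weights of small variance do not reproduce it. Remark 3 below gives a counterexample, and Theorem 3.2(c) a corrected version.

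Later work on the misspecified model has kept $p/n\to0$. Bias corrections give normal limits for $p=O(n^{1/2})$ in Cattaneo *et al.* (2019), and nearly up to $n^{2/3}$ in Chang *et al.* (2023) and Lin *et al.* (2024). Under boundedness conditions, Liu *et al.* (2026) reach $p=O(n/\log^3n)$ with higher order influence function estimators.

The results we know for $p/n\to\kappa>0$ rely instead on a linear model that is correct or nearly so. Cattaneo *et al.* (2018) estimate the variance under heteroscedasticity when leverages stay below $1/2$; see also Dobriban *et al.* (2018). Kline *et al.* (2020) and Jochmans (2022) permit larger leverages. El Karoui and Purdom (2018) show that the usual bootstraps fail in this regime and adjust the weights for Gaussian designs. Liang and Ma (2026) obtain variance consistency of a diffusion bootstrap for independent Gaussian errors and strongly log-concave designs, given an accurate score estimate.

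Here misspecification and proportional dimension are allowed together. Theorem 3.1 gives consistency of a shifted and rescaled generalised bootstrap for $\limsup p/n<1$. It assumes moment bounds of order eight for the regressors, a nondegenerate variance and concentration of quadratic forms. Theorem 3.2 treats the centred law for any well conditioned design with more than four moments. Theorem 3.3 shows that, in this larger class, centring cannot be avoided. The main work is to prove that $T$ is asymptotically normal and to estimate its centre and variance.

## 2. The resampling technique

Let $w_1,\dots,w_n$ be non-negative exchangeable weights, independent of the data. Put $\sigma_n^2=\operatorname{Var}(w_i)$ and $W_i=(w_i-1)/\sigma_n$. We require

$$Ew_i=1,\qquad 0<\sigma_n^2=o(np^{-2}),\tag{2.1}$$

$$EW_1W_2=O(n^{-1}),\tag{2.2}$$

$$n^{-1}\sum W_i^2\to1\text{ in probability},\qquad W_1^2\text{ is uniformly integrable in }n.\tag{2.3}$$

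These follow from the conditions in the theorem of Chatterjee and Bose (2002), which include $\sigma_n^2=o(np^{-5/2})$. Independent weights equal to $1\pm n^{-1}$ with equal probabilities qualify for all $p\le n$. Define

$$\hat\beta_B=\Big(\sum w_ix_ix_i^T\Big)^{-1}\sum w_ix_iy_i,\qquad T_B=n^{1/2}\sigma_n^{-1}c^T(\hat\beta_B-\hat\beta).$$

Let $X$ be the design matrix, $M=I-X(X^TX)^{-1}X^T$, $r$ the vector of residuals, and $a=nX(X^TX)^{-1}c$. Define three vectors and a matrix by

$$\hat A_i=\frac{a_i^2}{M_{ii}},\quad \hat R_i=\frac{r_i^2}{M_{ii}},\quad \hat D_i=\frac{a_ir_i}{M_{ii}},\quad H_{ij}=\frac{M_{ij}^2}{M_{ii}M_{jj}}\,1\{i\ne j\}.$$

Write $\langle u,u'\rangle_n=n^{-1}\sum u_iu_i'$, with norm $\|\cdot\|_n$, and set

$$\hat\mu=-n^{-1/2}\sum\hat D_i,\tag{2.4}$$

$$\hat v=\|\hat D\|_n^2-\langle\hat D,1\rangle_n^2-\langle\hat A,(I+H)^{-1}H\hat R\rangle_n-\langle\hat D,(I+H)^{-1}H\hat D\rangle_n.\tag{2.5}$$

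Finally let $\hat v_0=n^{-1}\sum a_i^2r_i^2$ and $\hat\tau=\{\max(\hat v,0)/\hat v_0\}^{1/2}$. The resampled statistic is $\hat\mu+\hat\tau T_B$. Any quantity involving an inverse that does not exist is set to zero.

Up to a factor $1-1/n$, (2.4) is the jackknife estimate of bias, and the first two terms of (2.5) are the jackknife estimate of variance. The first and third terms form the Hadamard estimator of Hartley *et al.* (1969). The fourth term is needed because of misspecification (Remark 4).

## 3. Main result

The procedure is equivariant under linear changes of the regressors and rescaling of $c$. We may therefore standardise so that

$$Exx^T=I,\qquad Exe=0,\qquad\|c\|=1.\tag{3.1}$$

For constants $q$ and $L$ we assume

$$\sup_n\sup_{\|u\|=1}E(1+|u^Tx|^q)(1+e^2)\le L,\tag{3.2}$$

$$e^2\text{ is uniformly integrable in }n.\tag{3.3}$$

Since $T$ may have no moments, let $\mu_n$ and $v_n$ denote the mean and variance of $n^{1/2}c^T(X^TX+n\eta I)^{-1}\sum x_ie_i$, where $\eta=\exp(-n^{1/2})$. Under our conditions this variable equals $T+o_P(1)$. We assume

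$$\liminf v_n>0.\tag{3.4}$$

Let $\theta_n\ge1$ be such that, for all symmetric matrices $B$,

$$\{E(x^TBx-\operatorname{tr}B)^4\}^{1/2}\le\theta_n\|B\|_F^2,\tag{3.5}$$

where $\|\cdot\|_F$ is the Frobenius norm. Write $\mathcal L^B$ for the law given the data and $d_\infty$ for the Kolmogorov distance.

**THEOREM 3.1.** *Assume (2.1)–(2.3), (3.1)–(3.4) with $q=8$, and*

$$\limsup p/n<1,\qquad \theta_np/n^{3/2}\to0.\tag{3.6}$$

*Then*

$$d_\infty\big(\mathcal L^B(\hat\mu+\hat\tau T_B),\ \mathcal L(T)\big)\to0\quad\text{in probability}.\tag{3.7}$$

*Moreover $(T-\hat\mu)/\hat v^{1/2}\Rightarrow N(0,1)$.*

**THEOREM 3.2.** *Assume (2.1)–(2.3), (3.1) and (3.4).*

(a) *Suppose that (3.2) holds for some $q>4$, that (3.3) holds, and that for some $\lambda>0$*

$$\Pr\{\lambda_{\min}(n^{-1}X^TX)\ge\lambda\}\to1.\tag{3.8}$$

*Then $d_\infty(\mathcal L(T),N(\mu_n,v_n))\to0$, $\hat v/v_n\to1$ in probability, and*

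$$d_\infty\big(\mathcal L^B(\hat\tau T_B),\ \mathcal L(T-\mu_n)\big)\to0\quad\text{in probability}.\tag{3.9}$$

(b) *Under the conditions of* (a) *or* (c), *$\mu_n\to0$ if $p^2/n\to0$. The same is true if, with $d=c^Tx$ and $x^\perp=x-dc$,*

$$E(de\mid x^\perp)=0,\quad\text{and either }E(d\mid x^\perp)=0\text{ or }E(e\mid x^\perp)=0.\tag{3.10}$$

*In particular $E(e\mid x)=0$ is sufficient.*

(c) *Suppose that $p/n\to0$, that (3.2) holds with $q=4$, and that $(c^Tx\,e)^2$ is uniformly integrable. Then (3.9) holds with $\hat\tau$ replaced by $1$, and $\mathcal L^B(T_B)$ is consistent for $\mathcal L(T)$ if and only if $\mu_n\to0$.*

**THEOREM 3.3.** *For every $\kappa\in(0,1)$ there are two sequences of models with $p/n\to\kappa$ and the same design, both satisfying the conditions of Theorem* 3.2(a), *such that no estimator of $\mathcal L(T)$ is $d_\infty$-consistent under both.*

*Remark 1.* When $q=8$, diagonalising $B$ shows that one can always take $\theta_n=O(p)$. So (3.6) contains the range $p^4/n^3\to0$, for which the moment condition of Chatterjee and Bose (2002) asks for $q=24$. One can take $\theta_n=O(1)$ if the standardised regressors are independent with bounded eighth moments (Whittle (1960)), an intercept being allowed. The same holds if their law has a bounded Poincaré constant. For these designs (3.6) reduces to $\limsup p/n<1$.

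*Remark 2.* Condition (3.4) holds if $\operatorname{Var}(e\mid x)\ge\sigma_0^2>0$. Indeed, conditioning on $X$, Lemma 4.1 and Jensen's inequality give $v_n\ge\sigma_0^2-o(1)$. In Theorem 3.2(c) we have $v_n=E(c^Tx\,e)^2+o(1)$.

*Remark 3.* Let $\xi$ be a fair sign and let $d,x_+,x_-$ be standard normal of dimensions $1,p_+,p_-$, all independent. Take

$$x=\big(d,\ \sqrt2\,1\{\xi=1\}x_+,\ \sqrt2\,1\{\xi=-1\}x_-\big),\qquad c=(1,0,\dots,0)^T.\tag{3.11}$$

If $y=\xi d$, then $\beta=0$, (3.2) holds for every $q$, and

$$c^T\hat\beta=(V_+-V_-)/(V_++V_-).\tag{3.12}$$

Given the group sizes $n_\pm$, the $V_\pm$ are independent $\chi^2$ variables with $n_\pm-p_\pm$ degrees of freedom. Choose $p_+=\lfloor n^{0.6}\rfloor$, $p_-=0$ and weights $1\pm n^{-1}$. The hypotheses of Theorem 3.1 of Chatterjee and Bose (2002) hold with $\delta=1/2$. (Their bound on $E\|x\|^2$ precedes standardisation and is met by rescaling.) Yet $T\to-\infty$ in probability, while $\mathcal L^B(T_B)\to N(0,3)$.

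*Remark 4.* In the same example take $p_+=p_-$ and $p/n\to\kappa\in(0,1)$. By (3.12), $T\Rightarrow N(0,(3-2\kappa)/(1-\kappa)^2)$, so there is no bias.

Let $\tilde d$ be the residual of $(d_i)$ on the other regressors. Within each group, $\tilde d$ and $d-\tilde d$ are orthogonal and jointly rotation invariant, with mean squares tending to $1-\kappa$ and $\kappa$. Up to uniformly small relative errors, $M_{ii}=1-\kappa$, $a_i=\tilde d_i/(1-\kappa)$ and $r_i=\xi_i\tilde d_i$. Hence the jackknife variance tends to $3/(1-\kappa)^2$, which is too large. The leave-out estimator $n^{-1}\sum a_i^2y_ir_i/M_{ii}$ tends to $3/(1-\kappa)$, which is too small.

Also $\|H\xi-\kappa\xi/(1-\kappa)\|_n\to0$ and $\langle\hat D,\xi\rangle_n\to1/(1-\kappa)$. By the eigenvalue bound in Lemma 4.2, the last inner product in (2.5) is at least $\kappa/(1-\kappa)^2-o_P(1)$. So the Hadamard estimator is inconsistent as well.

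*Remark 5.* All results are of first order, and we claim no gain in accuracy over $N(\hat\mu,\hat v)$. For designs violating (3.6) with $p/n\to0$, we do not estimate $\mu_n$.

## 4. Proofs

Let $P$ be the law of $z=(x,e)$. The symbols $Pf$, $\operatorname{Cov}_P$, $\langle f,h\rangle$ and $\|f\|_2,\|f\|_q,\dots$ refer to integration over a fresh $z$ with the sample held fixed. Constants $C$ do not depend on $n$.

Throughout, $J$ is a subset of $\{1,\dots,n\}$ omitting a bounded number of indices. Subscripts $-i$ and $-ij$ name the omitted ones. Put

$$G_J=\Big(\eta I+n^{-1}\sum_Jx_ix_i^T\Big)^{-1},\qquad b_J=n^{-1}G_J\sum_Jx_ie_i,\qquad\Gamma_J=1+\|G_J\|,$$

$$\alpha_J(z)=c^TG_Jx,\quad\rho_J(z)=e-x^Tb_J,\quad\omega_J(z)=(1+x^TG_Jx/n)^{-1},\quad g_J=\omega_J\alpha_J\rho_J.$$

We drop $J$ when it is clear. For $j\notin J$, the Sherman–Morrison formula gives

$$G_{J+j}=G-n^{-1}\omega(z_j)Gx_jx_j^TG,\qquad b_{J+j}=b+n^{-1}\omega(z_j)\rho(z_j)Gx_j.\tag{4.1}$$

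We also have

$$\omega(z)\|Gx\|^2\le n\Gamma,\qquad\Gamma_{J+j}\le\Gamma_J,\qquad\|b_J\|^2\le\Gamma_J\,n^{-1}\sum_Je_i^2.\tag{4.2}$$

The inequality of Efron and Stein (1981) is used in the form $\operatorname{Var}V\le\sum_jE(V-V_j)^2$, where $V_j$ does not depend on the $j$-th independent input. We first state three lemmas and deduce the theorems.

**LEMMA 4.1.** *Assume (3.1), (3.2) with $q\ge4$, and one of (3.6), (3.8) or $p/n\to0$. For some $\epsilon>0$ and all large $n$,*

$$\Pr\Big\{\lambda_{\min}\Big(\sum_Jx_ix_i^T\Big)<\epsilon n\Big\}\le e^{-n/C}.$$

*In particular (3.8) holds, and every moment of $\Gamma_J$ is bounded.*

By (4.2) and the independence of $\Gamma_{J-i}$ and $e_i$, it follows that for each $m$

$$E\Gamma_J^m\|b_J\|^2\le C_mEe^2.\tag{4.3}$$

For the same reason, $\Gamma_J^m\|b_J\|^2$ is uniformly integrable under (3.3).

Unless otherwise stated, we now use the ridge versions $T=n^{1/2}c^Tb$, $M=I-XGX^T/n$, $a=XGc$ and $r_i=e_i-x_i^Tb$. With probability tending to one, this changes these quantities and $1/M_{ii}$ by at most $\eta n^C$. Since $\|(I+H)^{-1}\|$ will be shown to be $O_P(1)$, no conclusion is affected. By (4.1),

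$$M_{ii}=\omega_{-i}(z_i),\quad a_i=(\omega\alpha)_{-i}(z_i),\quad r_i=(\omega\rho)_{-i}(z_i),\quad T=n^{1/2}c^Tb_{-i}+n^{-1/2}g_{-i}(z_i).\tag{4.4}$$

The $\{i,j\}$ block of $M$ is the inverse of $I+(x_k^TG_{-ij}x_l/n)_{k,l\in\{i,j\}}$. Hence

$$H_{ij}=n^{-2}(x_i^TG_{-ij}x_j)^2\,\omega_{-ij}(z_i)\,\omega_{-ij}(z_j),\qquad i\ne j.\tag{4.5}$$

**LEMMA 4.2.** *Assume (3.1)–(3.3) with $q>4$, and (3.8). Then $v_n=O(1)$, and $Ee^{it(T-\mu_n)}-e^{-t^2v_n/2}\to0$ for every $t$. Further, $\hat D_1^2$ is uniformly integrable, and*

$$\lambda_{\min}(H)\ge-o_P(1),\qquad\hat v=v_n+o_P(1),\qquad\|\hat D\|_n^2\ge v_n-o_P(1).$$

**LEMMA 4.3.** *Under the conditions of Theorem* 3.1, *$\hat\mu=\mu_n+o_P(1)$.*

PROOF OF THEOREMS 3.1 AND 3.2. We first linearise $T_B$, using the quantities without ridge. Let $U=X(X^TX)^{-1/2}$ and $W=\operatorname{diag}(W_i)$. Since $U^Tr=0$ and $UU^Ta=a$,

$$T_B=n^{-1/2}\sum W_ia_ir_i-\sigma_nn^{-1/2}(U^TWa)^T(I+\sigma_nU^TWU)^{-1}U^TWr.$$

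With probability tending to one, $1-M_{ii}\le C\|x_i\|^2/n$ for all $i$. So (4.3) and (4.4) give

$$\sum(1-M_{ii})^2=O_P(p^2/n),\qquad\sum(1-M_{ii})(a_i^2+r_i^2)=O_P(p).$$

Write $E_B$ for expectation over the weights. By (2.2),

$$E_B\|U^TWU\|_F^2=O_P(p^2/n),\qquad E_B(\|U^TWa\|^2+\|U^TWr\|^2)=O_P(p).$$

The second term of $T_B$ is therefore $O_P(\sigma_npn^{-1/2})=o_P(1)$.

We use Lemma 4.6 of Praestgaard and Wellner (1993) in the following form. Suppose that constants $t_i$ satisfy $\sum t_i=0$, $\sum t_i^2=n$ and $\max t_i^2=o(n)$. Then (2.2) and (2.3) imply $n^{-1/2}\sum W_it_i\Rightarrow N(0,1)$. Since $\sum a_ir_i=0$, a subsequence argument gives

$$d_\infty\big(\mathcal L^B(\hat v_0^{-1/2}T_B),N(0,1)\big)=o_P(1),\tag{4.6}$$

provided that $\max a_i^2r_i^2=o_P(n)$ and $1/\hat v_0=O_P(1)$.

Under the conditions of (a), the first requirement follows from the uniform integrability of $\hat D_1^2$. For the second, note that for $t>0$

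$$\hat v_0\ge t^2\Big(\|\hat D\|_n^2-n^{-1}\sum\hat D_i^2\,1\{M_{ii}<t\}\Big).$$

Since $E(1/M_{11})\le C$, the last average has uniformly small mean when $t$ is small. Lemma 4.2 and (3.4) now give (4.6), and with it Theorem 3.2(a). Together with Lemmas 4.1 and 4.3, this proves Theorem 3.1.

For (c), write

$$g_J-c^Tx\,e=\omega\{e\,x^T(G-I)c-\alpha\,x^Tb\}-(1-\omega)\,c^Tx\,e.$$

The vectors $(G^{-1}-I)c$ and $G^{-1}b$ have mean square $O(p/n)$, and $EP(1-\omega)=O(p/n)$. The exceptional event of Lemma 4.1 contributes negligibly, by the argument for (4.3). Hence $E\|g_J-c^Tx\,e\|_2^2\to0$, and the same holds with $\omega_Jg_J$ in place of $g_J$. By (4.4) and Efron–Stein,

$$\operatorname{Var}\Big(T-n^{-1/2}\sum c^Tx_ie_i\Big)\to0,\qquad E(a_1r_1-c^Tx_1e_1)^2\to0.$$

Thus $\hat v_0-v_n=o_P(1)$ and (4.6) holds. Lindeberg's theorem completes (c).

For (b), put

$$\chi_J(z)=n^{-1/2}(x^TG_Jx-\operatorname{tr}G_J),\qquad\tilde\omega_J=(1+\operatorname{tr}G_J/n)^{-1},$$

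so that $\omega-\tilde\omega=-n^{-1/2}\omega\tilde\omega\chi$. Since $T=n^{-1/2}\sum a_ie_i$ and $P(\alpha e)=0$, for $|J|=n-1$ we have

$$\mu_n=n^{1/2}EP(\omega\alpha e)=-EP(\omega\tilde\omega\chi\alpha e).\tag{4.7}$$

As $\|\chi\|_2\le C\Gamma pn^{-1/2}$, this is $O(pn^{-1/2})$.

Now assume (3.10) and let $V=1/c^TGc$. Block inversion gives $VT=n^{-1/2}\sum_{i,j}M^\perp_{ij}d_ie_j$, where the bounded matrix $M^\perp$ depends only on the $x_i^\perp$. Hence $E(VT)=0$. By (4.1) and Efron–Stein, $\operatorname{Var}(c^TGc)=O(1/n)$, and $1/2\le Ec^TGc\le C$. Also $V\le\eta+n^{-1}\sum d_i^2$, and this bound tends to $1$ in $L^2$. Therefore $\operatorname{Var}V\to0$ and $EV\ge1/C$, so $\mu_n=-\operatorname{Cov}(V,T)/EV\to0$. □

PROOF OF THEOREM 3.3. Use the design (3.11) with $p_\pm/n\to\kappa_\pm\in(0,1/2)$, where $\kappa_++\kappa_-=\kappa$ and $\kappa_+\ne\kappa_-$. Up to column scaling, each group supplies a Gaussian matrix with limiting aspect ratio $2\kappa_\pm<1$. So (3.8) holds.

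For $h=0,1$ let $y=(1+hn^{-1/2})\xi d+\varepsilon$, with independent standard normal $\varepsilon$. Both models have $\beta=0$ and satisfy the conditions of Theorem 3.2(a). Their log likelihood ratio tends to $N(-1/2,1)$ under $h=0$, so they are mutually contiguous.

Built from the same variables, the two versions of $T$ differ by the right side of (3.12). This tends to $(\kappa_--\kappa_+)/(1-\kappa)\ne0$. By Theorem 3.2(a) and $v_n=O(1)$, the two laws stay a positive distance apart. By contiguity, an estimator consistent under $h=0$ also approaches the first law under $h=1$. □

PROOF OF LEMMA 4.1. We use the barrier method of Batson *et al.* (2012) and Srivastava and Vershynin (2013). See Yaskov (2016) for related bounds with $p/n$ near one.

Let $S_m=\sum_{i\le m}x_ix_i^T$, $m=\lceil(1-\nu)n\rceil$, and $V=\operatorname{tr}(S_m+\epsilon nI)^{-1}$. Changing one observation changes $V$ by at most $1/(\epsilon n)$. By the bounded differences inequality, $V$ concentrates exponentially about its mean. We claim that there are $\nu>0$ and $\varphi$ such that $\limsup EV<\varphi$ for every fixed $\epsilon>0$. This is clear if $p/n\to0$.

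Under (3.8), assume $\lambda\le1$ and take $\nu=\lambda/4$. Suppose $S_m$ has an eigenvalue below $\lambda n/2$. Markov's inequality along its eigenvector shows that $S_n$ has one below $\lambda n$ with conditional probability at least $1/2$. So $V\le2/\lambda$ with probability tending to one, while always $V\le1/\epsilon$.

Under (3.6), choose $\nu$ with $p/m\le\kappa'<1$, and put $h=x_{m+1}^T(S_m+\epsilon nI)^{-1}x_{m+1}$. The leverages sum to at most $p$, so $E\{h/(1+h)\}\le\kappa'$. By (3.5), $h-EV=o_P(1)$. Hence $EV\le\kappa'/(1-\kappa')+o(1)$, and the claim is proved.

Call $\ell$ a barrier for $S$ if $S-\ell I$ is positive definite and $\operatorname{tr}(S-\ell I)^{-1}\le\varphi$. Except with exponentially small probability, $-\epsilon n$ is a barrier for $S_m$. Given a barrier $\ell$, let $\Delta=1/(2+32L\varphi)$ and $B=(S-(\ell+\Delta)I)^{-1}$. Then $B$ is positive definite, $\operatorname{tr}B\le2\varphi$, and

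$$\operatorname{tr}(S+xx^T-(\ell+\Delta)I)^{-1}\le\varphi+\Delta\operatorname{tr}B^2-\frac{x^TB^2x}{1+x^TBx}.$$

By the Paley–Zygmund inequality, $x^TB^2x\ge\operatorname{tr}B^2/2$ with probability at least $1/(4L)$. By Markov's inequality, $x^TBx>16L\varphi$ with probability at most $1/(8L)$. So each new observation advances the barrier by $\Delta$ with conditional probability at least $1/(8L)$, and otherwise the old barrier remains valid.

By exchangeability take $J=\{1,\dots,|J|\}$. Except with exponentially small probability, there are at least $\nu n/(32L)$ advances between times $m$ and $|J|$. Choose $\epsilon=\Delta\nu/(64L)$. The moment bound follows from $\|G_J\|\le1/\eta$. □

Lemma 4.2 needs two further results. Until Step 5 of its proof we suppose that $|e|$ is bounded uniformly in $n$, and we do not use $Exe=0$.

A *field* is either $\rho_J$ or a function $z\mapsto u^TG_Jx$ with non-random $\|u\|\le2$. By (4.1) and (4.2), every field satisfies $\|f_J\|_q\le C\Gamma_J$ and

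$$\begin{gathered}f_{J+j}(z)-f_J(z)=-n^{-1}(x^TG_Jx_j)\,\omega_J(z_j)f_J(z_j),\\ \|f_{J+j}-f_J\|_q\le C\Gamma_J\min\{1,n^{-1/2}|f_J(z_j)|\}.\end{gathered}\tag{4.8}$$

A *coupled sample* is a sequence $z_i^*\sim P$ such that the pairs $(z_i,z_i^*)$ are independent. Starred objects are computed from it. All bounds below are uniform over fields and couplings.

Let $\bar G=EG$ for the full sample, and $\bar\omega(z)=(1+x^T\bar Gx/n)^{-1}$. Jensen's inequality gives $\bar G\succeq I/2$, so $u_z=(\bar\omega(z)/n)^{1/2}x$ has norm at most $2$. Define the symmetric kernel

$$k_J(z,z')=\bar\omega(z')\,(u_z^TG_Jx')\,(u_z^TG_J^*x'),$$

which we also regard as an operator on $L^2(P)$. Let $K=Ek$ for the full sample. We have $\|k(z,\cdot)\|_{q/2}\le C\Gamma\Gamma^*$ for every $z$. Thus $K$ has bounded Hilbert–Schmidt norm and maps $L^2$ boundedly into $L^\infty$.

**LEMMA 4.4.** *Assume the conditions of Lemma* 4.2, *with bounded errors.*

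(a) *$E\|\omega_J-\bar\omega\|_2^2=O(1/n)$.*

(b) *Let $f^1,\dots,f^m$ be fields, starred or not, and let $\phi$ be non-random. Suppose that $m=2$ and $\|\phi\|_2\le C$, or that $m=4$ and $|\phi|\le C$. Then $\operatorname{Var}P(\phi f^1\cdots f^m)=O(1/n)$.*

(c) *Let $F_J=\bar\omega f_Jh_J^*$ for fields $f,h$, or let $F$ be non-random with $|F|\le C$. Put $\bar F=EF$ for the full sample. Then $E\|k_JF_J-K\bar F\|_2^2\to0$.*

Since $q>4$, part (a), (4.8) and Hölder's inequality have the following consequence, which we call *replacement*. In a product of at most four fields and bounded factors, we may replace $\omega_J$ by $\bar\omega$ and delete boundedly many observations. The error has $L^1(P)$ norm tending to zero in mean. For two fields the same holds in $L^2$.

PROOF OF LEMMA 4.4. (a) For fixed $x$, adding $z_j$ changes $x^TGx/n$ by at most $n^{-2}(x^TGx_j)^2$. Efron–Stein bounds the variance of $x^TGx/n$ by $C\|x\|^4/n^3$. Its mean differs from $x^T\bar Gx/n$ by at most $C\|x\|^2/n^2$. Now integrate over $x$.

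(b) Delete the pair $j$, and let $\Gamma$ be the larger of $\Gamma_{J-j}$ and $\Gamma^*_{J-j}$. Expand the product using (4.8). A term with one increment has the form $-n^{-1}(w^TGx_j)\omega(z_j)f(z_j)$, possibly starred. Here $w$ is $P(\phi x)$ with the remaining fields inserted in the integrand. It is independent of the pair, and $\|w\|\le C\Gamma^3$.

A term with several increments is at most $C\Gamma^4n^{-1}$ times the absolute product of two field values at the deleted pair. So each term has mean square $O(n^{-2})$, and Efron–Stein applies.

(c) For $\phi,\psi\in L^2(P)$ put $\Phi=P(\phi\bar\omega xx^T)$ and $\Psi=P(\psi\bar\omega xx^T)$. Then $\|\Phi\|\le C\|\phi\|_2$ and

$$\langle\phi,k\psi\rangle=n^{-1}\operatorname{tr}(G\Psi G^*\Phi).$$

Deleting an observation changes $G$ by a matrix of rank one and norm at most $\Gamma_{J-j}$. So for fixed unit $\phi,\psi$, this variable has variance $O(1/n)$.

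Let $k_0$ be the kernel obtained by putting $G=G^*=I$. It is non-random and positive semidefinite, with bounded Hilbert–Schmidt norm. By Cauchy–Schwarz,

$$|\langle\phi,k\psi\rangle|\le\Gamma\Gamma^*\langle\phi,k_0\phi\rangle^{1/2}\langle\psi,k_0\psi\rangle^{1/2}.$$

Let $\Pi$ project onto the eigenvectors of $k_0$ with eigenvalue above $\epsilon^2$. Its rank is at most $C\epsilon^{-4}$, and $\|k-\Pi k\Pi\|\le C\epsilon\Gamma\Gamma^*$. Therefore, in operator norm,

$$E\|k-Ek\|^2\le C\epsilon^2+C\epsilon^{-8}/n.$$

By (4.8), $\|Ek_J-K\|\to0$ and $\|EF_J-\bar F\|_2\to0$. All moments of $\|k\|$ and $\|F\|_2$ are bounded, so $E\|(k-K)F\|_2^2\to0$. Finally, by (b),

$$E\|K(F-EF)\|_2^2=\int\operatorname{Var}\langle K(z,\cdot),F\rangle\,dP(z)=O(1/n).\qquad\square$$

The next argument is familiar from cross-validation; compare Rogers and Wagner (1978). It does not need bounded errors.

**LEMMA 4.5.** *Let $Q_J$ be a function of $z$ depending symmetrically on $(z_i)_{i\in J}$. For distinct $j,l\in J$,*

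$$E\Big[n^{-1}\sum_{i\in J}\{Q_{J-i}(z_i)-PQ_{J-i}\}\Big]^2\le n^{-1}E\|Q_{J-j}\|_2^2+E\|Q_{J-j}-Q_{J-j-l}\|_2^2.\tag{4.9}$$

*Suppose that, for all $J$, $EP|Q_J|^{q/4}\le C$ with $q>4$, and $E\|Q_J-Q_{J-j}\|_1\to0$. Then $n^{-1}\sum_{i\in J}Q_{J-i}(z_i)-PQ_J\to0$ in mean.*

PROOF. Let $Y_j,Y_l$ be two summands, and let $Y_j',Y_l'$ be their versions using $Q_{J-j-l}$. Integrating over $z_j$ or $z_l$ shows that $EY_jY_l=E(Y_j-Y_j')(Y_l-Y_l')$. Cauchy–Schwarz gives (4.9). For the second claim, clip $Q$ at $\pm t$, which costs $O(t^{1-q/4})$. Apply (4.9) and then let $t\to\infty$. □

PROOF OF LEMMA 4.2.

*Step 1: normality.* Let $\mathcal F_i=\sigma(z_1,\dots,z_i)$. By (4.4), the martingale differences of $T$ are

$$m_i=n^{-1/2}E\{g_{-i}(z_i)-Pg_{-i}\mid\mathcal F_i\},$$

and $\sum E|m_i|^{q/2}=O(n^{1-q/4})\to0$. Couple the samples so that they agree before $i$ and are independent afterwards. Then

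$$nE(m_i^2\mid\mathcal F_{i-1})=E\{\operatorname{Cov}_P(g_{-i},g_{-i}^*)\mid\mathcal F_{i-1}\}.$$

By replacement and Lemma 4.4(b), this covariance is within $o(1)$ of its mean in $L^1$, uniformly in $i$. So $\sum E(m_i^2\mid\mathcal F_{i-1})=v_n+o_P(1)$, with $v_n=O(1)$. The martingale central limit theorem, applied along subsequences, gives the assertion on characteristic functions.

*Step 2: a formula for $v_n$.* We interpolate between identical and independent samples, in the spirit of Chatterjee (2008). For $0\le t\le1$, let $z_i^*=z_i$ with probability $t$, and let it be a fresh draw otherwise.

For symmetric statistics $V_1,V_2$, the mean $E(V_1V_2^*)$ is affine in each of the $n$ retention probabilities. Consequently

$$\frac d{dt}E(V_1V_2^*)=nE\operatorname{Cov}_P(\Delta V_1,\Delta V_2^*).\tag{4.10}$$

Here $\Delta V$ is the change on adding a point $z'$ to the first $n-1$ observations, and the covariance is over $z'$.

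Write $K_t=Ek$ and $F_t=E(\bar\omega fh^*)$ for this coupling. Apply (4.10) to $f(z)$ and $h(z)$. By (4.8),

$$\dot F_t(z)=E\operatorname{Cov}_P\big\{(u_z^TGx')\,\omega(z')f(z'),\ (u_z^TG^*x')\,\omega^*(z')h^*(z')\big\}.$$

Each of the two means over $z'$ has the form $u_z^TGw$ with $\|w\|\le C\Gamma$. So their expected product has $L^2(P)$ norm $O(1/n)$. By replacement, the remaining term is $E(kF)(z)+o(1)$ uniformly in $z$. Lemma 4.4(c) now gives

$$\dot F_t=K_tF_t+o(1)\quad\text{in }L^2(P),\tag{4.11}$$

uniformly in $t$ and in the fields.

Each row $K_t(z,\cdot)$ is itself of the form $F_t$. Hence $\dot K_t=K_t^2+o(1)$ in Hilbert–Schmidt norm. From now on let $K=K_1$, which is positive semidefinite by the trace formula in the proof of Lemma 4.4.

The operator $Y_t=\{I+(1-t)K\}K_t-K$ satisfies $Y_1=0$ and $\dot Y_t=Y_tK_t+o(1)$. By Gronwall's inequality, $Y_t=o(1)$. The derivative of $\{I+(1-t)K\}F_t$ is $Y_tF_t+o(1)$, so

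$$F_t=\{I+(1-t)K\}^{-1}F_1+o(1).\tag{4.12}$$

Put

$$A_t=E(\bar\omega\alpha\alpha^*),\quad R_t=E(\bar\omega\rho\rho^*),\quad D_t=E(\bar\omega\alpha\rho^*),\quad\gamma(t)=EP(\bar\omega^2\alpha\rho\alpha^*\rho^*),$$

and omit the subscript when $t=1$. By symmetry of the coupling, $D_t=E(\bar\omega\rho\alpha^*)$ too. Applying (4.10) to $T$, with replacement and Lemma 4.4(b), gives

$$v_n=\int_0^1\gamma(t)\,dt-(PD)^2+o(1).$$

To differentiate $\gamma$, note that $n^{1/2}\bar\omega(z)\Delta(\alpha\rho)(z)$ equals

$$-n^{-1/2}\bar\omega(z)\omega(z')(x^TGx')\{\alpha(z')\rho(z)+\alpha(z)\rho(z')\}+n^{-3/2}\bar\omega(z)\omega(z')^2(x^TGx')^2\alpha(z')\rho(z').$$

Integrating first over $z$ and using (4.2), the second term has $L^2(P\otimes P)$ norm $O(\Gamma^3n^{-1/2})$. The mean over $z'$ of the first term obeys the same bound.

Integrating first over $z'$, the first term has $L^{q/2}(P\otimes P)$ norm $O(\Gamma^3)$ even without the factor $\omega(z')$. That factor may therefore be replaced by $\bar\omega(z')$. Thus (4.10), Lemma 4.4(c) and (4.11) yield

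$$\begin{aligned}\dot\gamma(t)&=2E\langle\bar\omega\alpha\alpha^*,k(\bar\omega\rho\rho^*)\rangle+2E\langle\bar\omega\alpha\rho^*,k(\bar\omega\rho\alpha^*)\rangle+o(1)\\&=2\langle A_t,K_tR_t\rangle+2\langle D_t,K_tD_t\rangle+o(1)\\&=\frac d{dt}\{\langle A_t,R_t\rangle+\|D_t\|_2^2\}+o(1).\end{aligned}$$

Integrate twice, using (4.12) and $\int_0^1(I+tK)^{-2}dt=(I+K)^{-1}$. We obtain

$$v_n=\gamma(1)-(PD)^2-\langle A,(I+K)^{-1}KR\rangle-\langle D,(I+K)^{-1}KD\rangle+o(1).\tag{4.13}$$

*Step 3: the matrix $H$.* The two samples are now identical. Write $[\phi]=(\phi(z_i))_{i\le n}$, and write $u\approx u'$ if $\|u-u'\|_n=o_P(1)$.

Put $\zeta_i=n\sum_jH_{ij}^2$. The variables $n^{-1}(x_i^TG_{-ij}x_j)^2$ are bounded in $L^{q/2}$. So (4.5), (4.2) and Lemma 4.4(a) give

$$E\zeta_i^{q/4}\le C,\qquad E(\zeta_i\mid z_i)\le C,\qquad E\{nH_{ij}-k_{-ij}(z_i,z_j)\}^2\to0.\tag{4.14}$$

In particular $\|H\|^2\le n^{-1}\sum\zeta_i=O_P(1)$.

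We use the following averaging fact. Suppose that $0\le Y_i\le V(1+\zeta_i)$ with $V=O_P(1)$, and that $n^{-1}\sum\Pr(Y_i>\epsilon)\to0$ for all $\epsilon>0$. Then $n^{-1}\sum Y_i=o_P(1)$. To see this, split the sum according to whether $Y_i>\epsilon$ and use the uniform integrability of $\zeta_i$.

Let $F$ be as in Lemma 4.4(c). We allow its defining vectors $u$, or the bounded function itself, to be chosen according to $z_1$. The mean $\bar F$ is computed with that choice held fixed. Put $\mathbf F_1=0$ and $\mathbf F_j=F_{-1j}(z_j)$ for $j>1$. We claim that

$$H\mathbf F\approx[K\bar F].\tag{4.15}$$

Take $J=\{3,\dots,n\}$. By (4.14) and replacement,

$$(H\mathbf F)_2=n^{-1}\sum_{j\in J}k_{J-j}(z_2,z_j)F_{J-j}(z_j)+o_P(1).$$

Lemma 4.5, applied given $z_1,z_2$, shows that this is $(k_JF_J)(z_2)+o_P(1)$. By Lemma 4.4(c) it is $(K\bar F)(z_2)+o_P(1)$. The coordinates $i\ge2$ are exchangeable, and every squared coordinate error is at most $2\zeta_i\|\mathbf F\|_n^2+C$. The averaging fact proves (4.15).

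Choose $F=k(z_1,\cdot)$. By (4.14), the first column of $nH$ is $\approx\mathbf F$. Apply (4.15), and apply it again to the resulting bounded function. The first column of $nH^3$ is then $\approx[K^{(3)}(z_1,\cdot)]$, where

$$K^{(3)}(z,z')=\big\langle K(z,\cdot),\,K\{K(z',\cdot)\}\big\rangle$$

is a bounded positive semidefinite kernel. The same holds for column $i$, with squared $\|\cdot\|_n$ error at most $2\|H\|^4\zeta_i+C$. Averaging gives

$$\big\|H^3-\big(n^{-1}K^{(3)}(z_i,z_j)\big)_{i,j}\big\|_F=o_P(1).$$

Hence $\lambda_{\min}(H)\ge-o_P(1)$ and $\|(I+H)^{-1}\|\le1+o_P(1)$.

*Step 4: consistency of $\hat v$.* By (4.4), replacement and (4.15), $H\hat R\approx[KR]$ and $H\hat D\approx[KD]$. The function $\phi=(I+K)^{-1}KR=K(R-\phi)$ is bounded. So (4.15) gives $(I+H)[\phi]\approx[KR]$, and therefore $(I+H)^{-1}H\hat R\approx[\phi]$.

By replacement and Lemmas 4.5 and 4.4(b), $\langle\hat A,[\phi]\rangle_n=\langle A,\phi\rangle+o_P(1)$. This matches the third terms of (2.5) and (4.13). The fourth terms are matched in the same way. The same two lemmas give

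$$\|\hat D\|_n^2=\gamma(1)+o_P(1),\qquad\langle\hat D,1\rangle_n=PD+o_P(1).$$

Thus $\hat v=v_n+o_P(1)$. Finally, Efron–Stein gives $v_n\le\gamma(1)+o(1)$, and $\hat D_1$ is bounded in $L^{q/2}$.

*Step 5: unbounded errors.* Write $e=e'+e''$ with $e'=e\,1\{|e|\le t\}$. Use primes for quantities computed from these errors. Note that $H$ and $\hat A$ do not involve the errors. By (3.3), $\delta_t=\sup_nEe''^2\to0$ as $t\to\infty$. Efron–Stein, Cauchy–Schwarz, (3.2) and (4.3) give

$$\operatorname{Var}T''\le E(\hat D_1'')^2\le C\delta_t^{1/2}.$$

Since $T$ and $\hat D$ are linear in the errors, only the term containing $\hat R$ needs further control. With $\rho_j=\rho_{-j}(z_j)$, the triangle inequality over the columns of $H$ gives

$$\|H(\hat R-\hat R')\|_n\le n^{-1}\sum\zeta_j^{1/2}|\rho_j''|\,(|\rho_j|+|\rho_j'|).$$

By (4.2), $\rho_j''^2\le2e_j''^2+2\|e''\|_n^2\Gamma_{-j}(u_j^Tx_j)^2$ for a unit vector $u_j$ independent of $z_j$. So (4.14) gives $n^{-1}\sum\zeta_j^{1/2}\rho_j''^2=O_P(\delta_t)$, uniformly in $t$. The corresponding sums for $\rho$ and $\rho'$ are $O_P(1)$. Hence $\|H(\hat R-\hat R')\|_n=O_P(\delta_t^{1/2})$. Letting $n\to\infty$ and then $t\to\infty$ proves all the assertions. □

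PROOF OF LEMMA 4.3. The errors may be unbounded here. Put $\epsilon_n^2=\theta_np/n^{3/2}$ and $\Lambda=1+\|b\|$. By (3.5) and (3.2),

$$\|\chi\|_4\le\epsilon_nn^{1/4}\Gamma,\qquad\|\alpha\rho\|_2\le C\Gamma\Lambda.$$

*Step 1: reduction.* We have $1/M_{ii}=1+\operatorname{tr}G_{-i}/n+n^{-1/2}\chi_{-i}(z_i)$ and $0\le\operatorname{tr}G_{-i}-\operatorname{tr}G\le\Gamma_{-i}$. The normal equations give $\sum a_ir_i=O_P(\eta n^C)$. Therefore

$$\hat\mu=-n^{-1}\sum(\omega^2\chi\alpha\rho)_{-i}(z_i)+o_P(1).$$

Let $|J|=n-1$ and $\omega_0=E\tilde\omega_J$. Efron–Stein gives $\operatorname{Var}\tilde\omega_J=O(1/n)$, and $|\omega-\tilde\omega|\le n^{-1/2}|\chi|$. So replacing $\omega$ and $\tilde\omega$ by $\omega_0$, here and in (4.7), costs $O(\epsilon_n^2+n^{-1/4})$ in mean. Thus

$$\hat\mu=-\omega_0^2\,n^{-1}\sum(\chi\alpha\rho)_{-i}(z_i)+o_P(1),\qquad\mu_n=-\omega_0^2\,EP(\chi\alpha e)+o(1).\tag{4.16}$$

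*Step 2: concentration.* When $z_j$ is added to a sample, write $\omega_j,\alpha_j,\rho_j$ for the old functions evaluated at $z_j$. Put $s(z)=n^{-1/2}x^TGx_j$ and $\tilde s=s^2-Ps^2$. Then $\omega_j\|s\|_8^2\le C\Gamma$, and the increments are

$$\Delta\chi=-n^{-1/2}\omega_j\tilde s,\qquad\Delta\alpha=-n^{-1/2}\omega_j\alpha_js,\qquad\Delta\rho=-n^{-1/2}\omega_j\rho_js.\tag{4.17}$$

For $\psi\in L^2(P)$ put $\Phi_\psi=P\{\psi(xx^T-I)\}$. By (3.5) and duality, $\|\Phi_\psi\|_F\le\theta_n^{1/2}\|\psi\|_2$. Also $P(\psi\tilde s)=n^{-1}x_j^TG\Phi_\psi Gx_j$. Let $E_j$ denote integration over $z_j$. If $\psi$ does not depend on $z_j$, diagonalising this quadratic form gives

$$\big[E_j\{P(\psi\tilde s)\}^2\big]^{1/2}\le Cn^{-1}p^{1/2}\|G\Phi_\psi G\|_F\le C\Gamma^2\epsilon_nn^{-1/4}\|\psi\|_2.\tag{4.18}$$

Expand the increment of $P(\chi\alpha\rho)$ by (4.17).

- The term containing only $\Delta\chi$ has $L^2$ norm $O(n^{-3/4})$, by (4.18).
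- The term containing only $\Delta\alpha$ is $-n^{-1}\omega_j\alpha_j\,P(\chi\rho x)^TGx_j$, and obeys the same bound. So does the term containing only $\Delta\rho$.
- A term with several increments carries a factor $n^{-1}$ and at most one factor $\|\chi\|_2$. It too is $O(n^{-3/4})$.

Each bound is at most linear in $\Lambda$, so (4.3) applies. Efron–Stein gives $\operatorname{Var}P(\chi\alpha\rho)=O(n^{-1/2})$.

Let $\chi^\circ$ be $\chi$ clipped at $\pm n^{1/2}$, and put $Q=\chi^\circ\alpha\rho$. Since $|\chi-\chi^\circ|\le n^{-1/2}\chi^2$, we have $E\|Q-\chi\alpha\rho\|_1=O(\epsilon_n^2)$. The variable

$$\nu=\big[P\{(n^{-1/2}\chi^\circ)^4(1+e^2)\}\big]^{1/4}$$

is bounded, and it tends to zero in probability by (3.3). Write $\Delta Q=\chi^\circ\Delta(\alpha\rho)+(\Delta\chi^\circ)(\alpha\rho)_{J+j}$, and note that $|\Delta\chi^\circ|\le|\Delta\chi|$. Hölder's inequality, (4.17) and (3.2) with $q=8$ give

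$$n^{-1}E\|Q\|_2^2+E\|\Delta Q\|_2^2\le CE(\nu^2\Gamma^C\Lambda^2)+C/n.$$

This tends to zero by the uniform integrability noted after (4.3). By (4.9) and the variance bound just proved,

$$n^{-1}\sum(\chi\alpha\rho)_{-i}(z_i)=EP(\chi\alpha\rho)+o_P(1).$$

*Step 3: comparison of the means.* By (4.16), it remains to show that $EP(\chi_J\alpha_J\,x^Tb_J)\to0$. For $j\in J$, use the notation of (4.17) for the sample $J-j$. Then $x^TG_Jx_j=n^{1/2}\omega_js(z)$. So the required mean is $|J|/n$ times

$$n^{1/2}E\big[\omega_je_jP\{(\chi+\Delta\chi)(\alpha+\Delta\alpha)s\}\big]=I_1-I_2-I_3+I_4,$$

where

$$\begin{aligned}I_1&=E[\omega_je_j\,P(\chi\alpha x)^TGx_j],&I_2&=E[\omega_j^2e_j\alpha_jP(\chi s^2)],\\I_3&=E[\omega_j^2e_jP(\alpha s\tilde s)],&I_4&=n^{-1/2}E[\omega_j^3e_j\alpha_jP(s^2\tilde s)].\end{aligned}$$

Since $Exe=0$, we may replace $\omega_j$ by $\omega_j-\tilde\omega$ in $I_1$. Hence $|I_1|\le Cn^{-1/2}E\Gamma^2\|\chi\|_2^2=O(\epsilon_n^2)$. Since $P\chi=0$, we have $P(\chi s^2)=P(\chi\tilde s)$, and (4.18) gives $I_2=O(\epsilon_n^2)$. The bound on $\omega_j\|s\|_8^2$ gives $I_4=O(n^{-1/2})$.

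For $I_3$, denote coordinates by superscripts and put

$$B_l=G\,\Phi_{\alpha x^{(l)}}\,G,\qquad\psi_l(z)=\omega(z)^2e\,(Gx)^{(l)}.$$

Expanding the factor $s$ in coordinates gives $I_3=n^{-3/2}E\sum_{l\le p}P(\psi_l\,x^TB_lx)$. We have

$$\|B_l\|_F\le C\Gamma^3\theta_n^{1/2},\qquad\|\psi_l\|_2\le C\Gamma,\qquad\sum_l(P\psi_l)^2\le C\Gamma^2.$$

Separating $x^TB_lx$ into its mean and a centred part, (3.5) yields

$$|I_3|\le n^{-3/2}E\sum_{l\le p}\|B_l\|_F\big(\theta_n^{1/2}\|\psi_l\|_2+p^{1/2}|P\psi_l|\big)\le C\theta_np/n^{3/2}.$$

All four terms tend to zero by (3.6). □
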